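# Tight Bias Floors for Federated Learning under Misspecified Selection Weights: The Last Iterate Pays $\kappa^{\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server can correct for unrepresentative clients by dividing each update by an estimated inclusion probability. If these weights have relative error $\epsilon$, training stalls at a *bias floor*. Morishita (2026) bounded the last-iterate floor of this method, FedIPW, by $O(\epsilon^2G^2/\mu)$, where $G$ measures gradient heterogeneity and $\mu$ is the strong-convexity parameter. That bound requires $\epsilon$ to be of order $\kappa^{-1/2}$ or smaller, where $\kappa$ is the condition number.

We remove this requirement for convex client losses and determine the floor. For $\epsilon\le1/2$, the worst-case last-iterate floor is $\Theta(\kappa^{\epsilon}\epsilon^2G^2/\mu)$ with universal constants, and the exponent $\epsilon$ is exact for every $\epsilon<1$. The earlier floor therefore holds precisely when $\epsilon\log\kappa=O(1)$. Averaging the iterates removes the condition number and gives the exact floor $\epsilon^2G^2/(2\mu(1-\epsilon)^2)$. We also compute the exact floor without client convexity, which shows that the small-error requirement cannot be dropped in that generality.

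## 1 Introduction

In FL, a server fits one model to the data of many clients, of which only some report in each round (McMahan et al., 2017). The reporting clients are seldom a uniform sample. Some devices never enroll, and enrolled devices are available at different times. Inverse-probability weighting compensates for both effects, but the probabilities must be estimated and the estimates are imperfect.

Morishita (2026) analyzes the cost of this imperfection for FedIPW, the inverse-probability-weighted form of FedAvg. Suppose that each ratio of true to assumed inclusion probability lies in $[1-\epsilon,1+\epsilon]$. The main theorem of that paper bounds the last-iterate error by a transient term, a variance term, and a floor $O(\epsilon^2G^2/\mu)$, provided that

$$
\epsilon^2\le \frac{c}{\kappa B^2}. \tag{1}
$$

Here $B\ge1$ is a second heterogeneity constant and $c$ is small.

Condition (1) is demanding. At $\kappa=10^4$, it asks for every inclusion probability to be known to better than one percent. It also excludes most cases in which enrollment is ignored, which is the motivating example of that paper.

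We ask what the floor is when (1) fails, and obtain three results.

1. **A last-iterate bound for every weight error.** For convex client losses and any $\epsilon<1$, the floor is at most $C\kappa^{\epsilon}\epsilon^2G^2/(\mu(1-\epsilon)^2)$. The finite-time bound covers local steps, gradient noise, client sampling, and weights that adapt to the history of training. Heterogeneity is bounded only at the optimum.

2. **A matching lower bound.** We construct convex instances on which the factor $\kappa^\epsilon$ occurs. Thus the range in which the floor is $O(\epsilon^2G^2/\mu)$ grows from $\epsilon\lesssim1/(B\sqrt\kappa)$ to $\epsilon\lesssim1/\log\kappa$, and no further.

3. **Exact floors for averaging and for nonconvex clients.** The average of the last half of the iterates has floor exactly $\epsilon^2G^2/(2\mu(1-\epsilon)^2)$ when $\kappa\ge2$. Under Morishita's assumptions, which permit nonconvex clients, the last-iterate floor is exactly $\epsilon^2G^2/(2\mu(1-\epsilon^2\kappa B^2))$ when $\kappa\ge9B^2$. It becomes infinite at $\epsilon^2\kappa B^2=1$.

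Client convexity is the one structural assumption that we add. It holds for least squares and logistic regression, and the third result shows that some additional assumption is needed to pass (1).

## 2 Related Work

**Biased selection in federated learning.** Wang et al. (2020) and Rodio et al. (2023) bound the gap between the target objective and a reweighted objective. Cho et al. (2020, Theorem 3.1) allow selection to depend on the current model. For strongly convex clients with bounded stochastic gradients, their last-iterate bound has a non-vanishing term that becomes $O(\kappa\epsilon G^2/((1-\epsilon)\mu))$ in our notation. Other methods change the algorithm to compensate for each client's missed rounds (Xiang et al., 2024, 2026). Our floors concern FedIPW and do not limit such methods.

**Optimization with biased gradients.** Ajalloeian and Stich (2020) give a tight error floor for SGD whose bias is small relative to the gradient. Allouah et al. (2023) find tight errors and breakdown points for Byzantine-robust learning. Our upper bound for nonconvex clients follows the descent argument of Ajalloeian and Stich, and our matching example adapts their Remark on tightness to reweighted clients. For convex clients, we work in a regime where the bias can be much larger than the gradient.

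**Last iterates and closest work.** Our upper bound uses the moving comparator of Zamani and Glineur (2023), which Liu and Zhou (2024) extended to stochastic methods. With this technique, Attia et al. (2025) and Garrigos et al. (2025) obtain upper bounds for unbiased SGD whose exponent depends on the step size. Harvey et al. (2019) separate the last iterate from the suffix average by a logarithmic factor on nonsmooth problems. We borrow their device of moving the iterate into fresh coordinates. In the unbiased setting, a suitable step-size schedule closes that gap (Jain et al., 2019).

The closest work is Morishita (2026), from which we take the algorithm and the sampling model. That paper also gives a two-client example with floor $\epsilon^2G^2/(2\mu)$. For moderate $\epsilon$, the bounds known to us thus leave the dependence on $\kappa$ anywhere between constant and linear. We show that it is $\kappa^\epsilon$. Unlike the effects above, this loss is polynomial, occurs on smooth problems, and persists as the step size tends to zero.

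## 3 Problem Formulation and the Bias Floor

The target objective is $F=\frac1N\sum_{i=1}^Nf_i$, with minimizer $\theta^\star$ and minimum $F^\star$.

**FedIPW.** Fix $K\ge1$ local steps, a server step size $\gamma\ge1$, and an effective step size $\eta$. In round $r$, client $i$ sets $y_{i,0}=\theta_r$ and uses stochastic gradients $g_i$ to compute $y_{i,k+1}=y_{i,k}-\frac{\eta}{K\gamma}g_i(y_{i,k})$. We define these trajectories for all clients, whether or not they report. With inclusion indicators $A_{i,r}$ and assumed probabilities $\hat p_{i,r}$, the server sets

$$
\theta_{r+1}=\theta_r-\eta\hat g_r,\qquad
\hat g_r=\frac1N\sum_i\frac{A_{i,r}}{\hat p_{i,r}}V_i,\qquad
V_i=\frac1K\sum_{k<K}g_i(y_{i,k}).
$$

Let $\mathcal F_r$ be the history at the start of round $r$, and let $E_r$ denote expectation given $\mathcal F_r$. Our $\eta$ and $\epsilon$ are Morishita's $\widetilde\eta$ and $\epsilon_w$.

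**Assumption 3.1 (Basic model).**

(i) Each $f_i$ is $L$-smooth and $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

(ii) Each stochastic gradient is conditionally unbiased, with conditional variance at most $\sigma^2$.

(iii) Given $\mathcal F_r$, the $N$ local trajectories and the $N$ indicators are mutually independent, and $A_{i,r}$ is Bernoulli with mean $p_{i,r}\ge p_{\min}>0$.

(iv) The probabilities $p_{i,r}$ and $\hat p_{i,r}$ are $\mathcal F_r$-measurable, and $\rho_{i,r}=p_{i,r}/\hat p_{i,r}$ satisfies $|\rho_{i,r}-1|\le\epsilon<1$.

Assumption 3.1 holds throughout. We combine it with one of two conditions, the second of which is Morishita's.

**Assumption 3.2 (Convex clients).** Each $f_i$ is convex, and $\frac1N\sum_i\|\nabla f_i(\theta^\star)\|^2\le G^2$.

**Assumption 3.3 (General clients).** For some $B\ge1$ and all $\theta$,
$$\frac1N\sum_i\|\nabla f_i(\theta)\|^2\le G^2+2LB^2(F(\theta)-F^\star).$$

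**The bias floor.** Fix $\mu,L,\epsilon,K,\gamma$ and $G>0$. An *instance* specifies the clients, their gradient oracles, $\theta_0$, and $p_{\min}$. The floor is the error that survives long training with small steps:

$$
\mathsf B_{\rm last}=\sup_{\text{instances}}\ \limsup_{\eta\to0,\ \eta R\to\infty}\ \sup_{(p,\hat p)}\ E[F(\theta_R)-F^\star].
$$

The outer supremum is over instances satisfying Assumption 3.2. We define $\mathsf B_{\rm avg}$ in the same way for $\bar\theta_R$, the average of $\theta_{\lfloor R/2\rfloor+1},\dots,\theta_R$. We write $\mathsf B_{\rm gen}$ for the last-iterate floor under Assumption 3.3.

Throughout, $a=1-\epsilon$ and $b=1+\epsilon$, while $c,C>0$ denote universal constants.

## 4 Optimization Error under Large Weight Errors

Our first result gives the three-term decomposition without condition (1).

**Theorem 4.1 (Bias-floor decomposition for every weight error; informal).** Suppose that the clients are convex and $\epsilon<1$. Let $h_0=F(\theta_0)-F^\star$. For admissible step sizes and horizons,

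$$
E[F(\theta_R)-F^\star]\le C\kappa^{\epsilon}\left(h_0e^{-a\mu\eta R/10}+\frac{\nu\ln(3\kappa/a)}{a}+\frac{\epsilon^2G^2}{a^2\mu}\right),
$$

where the variance term $\nu$ is $O(\eta)$. For $\bar\theta_R$, the bound holds without the factor $\kappa^\epsilon$ and without the logarithm. Moreover,

$$
\mathsf B_{\rm avg}\le\frac{\epsilon^2G^2}{2\mu(1-\epsilon)^2},\qquad\text{with equality if }\kappa\ge2 .
$$

Appendix A contains the formal finite-time statement and its proof. Appendix C.1 proves the exact constant.

Convexity helps because each loss is its tangent at $\theta^\star$ plus a nonnegative remainder. Reweighting the tangents creates a force of size at most $\epsilon G$. Reweighting the remainders changes their total by a factor between $a$ and $b$, regardless of $\kappa$.

The theorem applies to every enrollment mechanism with positive probabilities.

**Corollary 4.2 (Participation-only correction).** Suppose that the clients are convex and $p_{i,r}=\pi_i^{\rm enroll}\pi_{i,r}^{\rm part}$, where $0<\pi_-\le\pi_i^{\rm enroll}\le\pi_+$. If the server uses $\hat p_{i,r}=\frac{\pi_++\pi_-}{2}\,\pi^{\rm part}_{i,r}$, the floor of the averaged iterate is at most

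$$
\Big(\frac{\pi_+}{\pi_-}-1\Big)^2\frac{G^2}{8\mu}.
$$

This value is attained when $\kappa\ge2$.

*Proof.* Apply Theorem 4.1 with $\epsilon=(\pi_+-\pi_-)/(\pi_++\pi_-)$. The extremal weights in Appendix C.1 are constant in time, so enrollment probabilities $\pi_-$ and $\pi_+$ realize them. ∎

The constant factor in $\hat p_{i,r}$ only rescales the server step size. The corollary therefore describes a server that corrects participation and ignores differences in enrollment.

Our main lower bound shows that the factor $\kappa^\epsilon$ is necessary.

**Theorem 4.3 (Sharpness of the exponent).** For all $\epsilon\in(0,1)$ and $\kappa\ge1$,

$$
c\,(1-\epsilon)^{138}\,\kappa^{\epsilon}\,\frac{\epsilon^2G^2}{\mu}\ \le\ \mathsf B_{\rm last}\ \le\ \frac{C}{(1-\epsilon)^{2}}\,\kappa^{\epsilon}\,\frac{\epsilon^2G^2}{\mu}.
$$

In particular, $\mathsf B_{\rm last}=\Theta(\kappa^\epsilon\epsilon^2G^2/\mu)$ uniformly over $\epsilon\le1/2$.

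The upper bound follows from Theorem 4.1. Appendix B proves a finite-time lower bound, which for $K=1$ covers every deterministic schedule with steps at most $1/(4L)$ and a sufficiently large sum.

In the construction, a fixed weight error first moves the iterate a distance of order $\epsilon G/\mu$ from the optimum. The weights then change on shorter and shorter time scales, steering the iterate into directions of higher and higher curvature. Each time the scale shrinks by a factor $e$, the target error grows by about $e^{\epsilon}$. There are about $\ln\kappa$ such scales.

Finally, condition (1) has the right order if clients may be nonconvex.

**Proposition 4.4 (General clients).** If $\epsilon^2\kappa B^2<1$, then

$$
\mathsf B_{\rm gen}\le\frac{\epsilon^2G^2}{2\mu(1-\epsilon^2\kappa B^2)} .
$$

For $\epsilon\le1/2$ and $\kappa\ge9B^2$, this is an equality, and $\mathsf B_{\rm gen}=\infty$ whenever $\epsilon^2\kappa B^2\ge1$.

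The proof is in Appendix C.2.

## 5 Discussion

With convex clients, FedIPW remains stable under every relative weight error below one, and its worst-case accuracy depends on which model the server returns. The last iterate can pay a factor $\kappa^\epsilon$ when the weight errors vary across rounds. A running average avoids this factor without extra communication.

The lower bound has very small constants, so it identifies the growth rate in $\kappa$ without predicting errors at practical values of $\kappa$. The prefactors in Theorem 4.3 do not match as $\epsilon\to1$. We also retain the sampling model of Morishita's optimization theorem, in which inclusion is drawn afresh given the past. The additional sampling error of a single permanent enrollment draw lies outside that model.

## Appendix A. Formal Optimization Analysis for Convex Clients

### A.1 Notation and formal theorem

Translate so that $\theta^\star=0$. Write

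$$
h=F-F^\star,\qquad h_r=Eh(\theta_r),\qquad F_r=\frac1N\sum_i\rho_{i,r}f_i,\qquad \bar g_r=E_r\hat g_r,
$$

and define

$$
\chi=\frac{32\eta}{Np_{\min}}+\frac{16L\eta^2}{\gamma^2},\qquad
\nu=\chi\Big(\frac{\sigma^2}{K}+2G^2\Big),\qquad
\delta=4L\chi,\qquad \ell=\ln\frac{3\kappa}{a}.
$$

**Theorem A.1 (Bias-floor decomposition, formal).** Let Assumptions 3.1 and 3.2 hold. Suppose that $\eta\le1/(4L)$, $\delta\le a/(4\ell)$, and $R\ge1/(a\mu\eta)$. Then

$$
Eh(\bar\theta_R)\le C\Big(h_0e^{-a\mu\eta R/10}+\frac\nu a+\frac{\epsilon^2G^2}{a^2\mu}\Big), \tag{2}
$$

$$
Eh(\theta_R)\le C\kappa^\epsilon\Big(h_0e^{-a\mu\eta R/10}+\frac{\ell\nu}a+\frac{\epsilon^2G^2}{a^2\mu}\Big). \tag{3}
$$

Both step-size conditions hold if $\eta\le\frac cL\min\{1,\ aNp_{\min}/\ell,\ \gamma\sqrt{a/\ell}\}$. For large $R$, a step size of order $\ln R/(a\mu R)$ makes the first two terms $\widetilde O(1/R)$.

### A.2 Toolbox: drift and sampling noise

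The following standard estimates do not use client convexity. Put

$$
Q_r=\frac1N\sum_i\|\nabla f_i(\theta_r)\|^2+\frac{\sigma^2}K,\qquad
\mathcal E_r=\frac1{NK}\sum_i\sum_{k<K}E_r\|y_{i,k}-\theta_r\|^2 .
$$

**Lemma A.2 (Toolbox).** If $\eta\le1/(4L)$, then

$$
\mathcal E_r\le\frac{8\eta^2}{\gamma^2}Q_r,\qquad
E_r\|\hat g_r-\bar g_r\|^2\le\frac{32Q_r}{Np_{\min}},\qquad
\|\bar g_r-\nabla F_r(\theta_r)\|\le\frac{6L\eta}{\gamma}\sqrt{Q_r}.
$$

*Proof.* Let $d_i=\max_{k\le K}(E_r\|y_{i,k}-\theta_r\|^2)^{1/2}$. Minkowski's inequality, smoothness, and orthogonality of martingale differences give

$$
d_i\le\frac\eta\gamma\Big(\|\nabla f_i(\theta_r)\|+Ld_i+\frac{\sigma}{\sqrt K}\Big).
$$

Hence $d_i^2\le8(\eta/\gamma)^2(\|\nabla f_i(\theta_r)\|^2+\sigma^2/K)$, which proves the first bound.

Since $V_i=\gamma(\theta_r-y_{i,K})/\eta$, we also have $\frac1N\sum_iE_r\|V_i\|^2\le8Q_r$. The summands of $\hat g_r$ are conditionally independent, and $p_{i,r}/\hat p_{i,r}^2=\rho_{i,r}^2/p_{i,r}\le4/p_{\min}$. This gives the second bound.

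Finally, $\bar g_r=\frac1{NK}\sum_{i,k}\rho_{i,r}E_r\nabla f_i(y_{i,k})$. Its distance from $\nabla F_r(\theta_r)$ is at most $2L\sqrt{\mathcal E_r}$. ∎

### A.3 One-round comparison

**Lemma A.3.** Let Assumption 3.2 hold and let $\eta\le1/(4L)$. For every square-integrable, $\mathcal F_r$-measurable $z$,

$$
\tfrac12E\|\theta_{r+1}-z\|^2+\eta a h_{r+1}
\le\tfrac12E\|\theta_r-z\|^2+\eta\delta h_r+\eta bEh(z)+\eta\epsilon G\,E\|\theta_{r+1}-z\|+\eta\nu. \tag{4}
$$

*Proof.* **Step 1: Compare weighted losses.** Convexity and smoothness give the three-point inequality familiar from analyses of local methods (cf. Karimireddy et al., 2020):

$$
\langle\nabla f_i(y),u-z\rangle\ge f_i(u)-f_i(z)-\tfrac L2\|u-y\|^2 .
$$

Take $y=y_{i,k}$ and use $\frac12\|u-y\|^2\le\|u-\theta_r\|^2+\|y-\theta_r\|^2$. Multiplying by $\rho_{i,r}\le2$, averaging, and applying $E_r$ gives

$$
\langle\bar g_r,u-z\rangle\ge F_r(u)-F_r(z)-2L\|u-\theta_r\|^2-2L\mathcal E_r .
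$$

This holds simultaneously for all $u$, so we may set $u=\theta_{r+1}$. We also have

$$
\tfrac12\|\theta_{r+1}-z\|^2=\tfrac12\|\theta_r-z\|^2-\eta\langle\hat g_r,\theta_{r+1}-z\rangle-\tfrac12\|\theta_{r+1}-\theta_r\|^2
$$

and $E_r\langle\hat g_r-\bar g_r,\theta_{r+1}-z\rangle=-\eta E_r\|\hat g_r-\bar g_r\|^2$. Since $2L\eta\le\frac12$, Lemma A.2 yields

$$
\tfrac12E_r\|\theta_{r+1}-z\|^2\le\tfrac12\|\theta_r-z\|^2-\eta E_r[F_r(\theta_{r+1})-F_r(z)]+\eta\chi Q_r .
$$

**Step 2: Pass to the target loss.** The functions $D_i(u)=f_i(u)-f_i(0)-\langle\nabla f_i(0),u\rangle$ are nonnegative, and their average is $h$. Moreover,

$$
\|\nabla F_r(0)\|=\Big\|\frac1N\sum_i(\rho_{i,r}-1)\nabla f_i(0)\Big\|\le\epsilon G .
$$

Therefore $F_r(u)-F_r(z)\ge ah(u)-bh(z)-\epsilon G\|u-z\|$.

The inequality $\|\nabla D_i\|^2\le2LD_i$ gives $Q_r\le\sigma^2/K+2G^2+4Lh(\theta_r)$, so $\chi Q_r\le\nu+\delta h(\theta_r)$. Taking expectations proves (4). ∎

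### A.4 Proof of Theorem A.1

**Step 1: Distance to the optimum.** Since $\ell>1$, we have $\delta\le a/4$. Set

$$
\Psi_r=\tfrac12E\|\theta_r\|^2+\eta\delta h_r\le\frac{2h_r}\mu,\qquad \nu'=\nu+\frac{2\epsilon^2G^2}{a\mu}.
$$

Strong convexity and Young's inequality give $\epsilon G\|u\|\le\frac a4h(u)+2\epsilon^2G^2/(a\mu)$. Thus (4) with $z=0$ implies

$$
\Psi_{r+1}+\tfrac12\eta ah_{r+1}\le\Psi_r+\eta\nu'. \tag{5}
$$

It follows that $(1+a\mu\eta/4)\Psi_{r+1}\le\Psi_r+\eta\nu'$, and hence

$$
\Psi_r\le\frac{2h_0}\mu e^{-a\mu\eta r/5}+\frac{4\nu'}{a\mu}. \tag{6}
$$

Sum (5) over $\lfloor R/2\rfloor\le r<R$. Jensen's inequality and $a\mu\eta R\ge1$ give $Eh(\bar\theta_R)\le4\mu\Psi_{\lfloor R/2\rfloor}+2\nu'/a$. Together with (6), this proves (2).

**Step 2: A moving comparator.** Let $T=\lceil1/(a\mu\eta)\rceil$, $r_0=R-T\ge0$, and $\alpha=a-\delta$. For $r_0\le r\le R$, define

$$
m_r=2(R-r-1)+\frac2{\eta L},\qquad q_r=1-\frac{\alpha}{m_r}\in(0,1).
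$$

Because $m_r=m_{r+1}+2$ and $a+b=2$,

$$
\delta+m_{r+1}(1-q_r)=a-\frac{2\alpha}{m_r}\le aq_r^2,
\qquad
q_r(m_r-b)\ge m_{r+1}+a-\alpha\ge m_{r+1}. \tag{7}
$$

Set $z_{r_0}=0$ and $z_{r+1}=q_rz_r+(1-q_r)\theta_{r+1}$, and consider the potential

$$
\Phi_r=\tfrac12E\|\theta_r-z_r\|^2+\eta\delta h_r+\eta m_rEh(z_r).
$$

Then $\Phi_{r_0}=\Psi_{r_0}$ and $\theta_{r+1}-z_{r+1}=q_r(\theta_{r+1}-z_r)$. Convexity of $h$ and (7), followed by (4), give

$$
\begin{aligned}
\Phi_{r+1}
&\le q_r^2\Big[\tfrac12E\|\theta_{r+1}-z_r\|^2+\eta ah_{r+1}+\eta(m_r-b)Eh(z_r)\Big]\\
&\le q_r^2(\Phi_r+\eta\nu)+q_r\eta\epsilon G\sqrt{2\Phi_{r+1}} .
\end{aligned}
$$

**Step 3: Unrolling.** Let $w_r=\prod_{j=r}^{R-1}q_j$ and $Y_r=w_r^2\Phi_r$. The recursion becomes

$$
Y_{r+1}\le Y_r+\eta\nu w_r^2+\eta\epsilon Gw_r\sqrt{2Y_{r+1}} .
$$

Sum up to an index at which $Y_r$ is largest, and apply Young's inequality. With sums over $r_0\le r<R$,

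$$
\Phi_R\le\max_rY_r\le2w_{r_0}^2\Psi_{r_0}+2\eta\nu\sum_rw_r^2+2\Big(\eta\epsilon G\sum_rw_r\Big)^2 .
$$

Comparison with an integral gives $\sum_{j=r}^{R-1}1/m_j\ge\frac12\ln(1+\eta L(R-r))$, so $w_r^2\le(1+\eta L(R-r))^{-\alpha}$. Put $\Lambda=1+\eta LT\in[\kappa/a,3\kappa/a]$. Then

$$
w_{r_0}^2\le\Lambda^{-\alpha},\qquad
\eta L\sum_rw_r^2\le\Lambda^{1-\alpha}\ell,\qquad
\eta L\sum_rw_r\le2\Lambda^{1-\alpha/2}.
$$

Consequently,

$$
L\Phi_R\le\Lambda^{1-\alpha}\Big(2a\mu\Psi_{r_0}+2\ell\nu+\frac{24\epsilon^2G^2}{a\mu}\Big). \tag{8}
$$

**Step 4: Return to the last iterate.** Smoothness and $\|\nabla h\|^2\le2Lh$ imply $h(u)\le2h(z)+L\|u-z\|^2$. Since $\eta m_R\ge1/L$, we obtain $h_R\le2L\Phi_R$.

Also $1-\alpha=\epsilon+\delta$ and $\delta\ell\le1/4$, so $\Lambda^{1-\alpha}\le4\kappa^\epsilon/a$. Substituting (6) into (8) and using $a\mu\eta T\le2$ proves (3). ∎

## Appendix B. Sharpness of the Exponent

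**Theorem B.1 (Lower bound, formal).** Let $\epsilon\in(0,1)$, $0<\mu\le L$, and $G>0$. There is an instance satisfying Assumption 3.2, with $\sigma=0$ and $\theta_0=\theta^\star$, and there are numbers $\bar t,\bar\eta>0$, with the following property.

Let $\eta_0,\dots,\eta_{R-1}\in(0,1/(4L)]$ be deterministic effective step sizes with $\sum_r\eta_r\ge\bar t$. If $K>1$, assume also that $\eta_r/\gamma\le\bar\eta$. Then there are deterministic probabilities $p_{i,r}\in[a/2,b/2]$ for which FedIPW with $\hat p_{i,r}=1/2$ satisfies

$$
E[F(\theta_R)-F^\star]\ge c\,a^{138}\kappa^\epsilon\,\frac{\epsilon^2G^2}{\mu}.
$$

We normalize to $\mu=1$, $L=\kappa$, and $G=3/\epsilon$, and prove the bound $ca^{138}\kappa^\epsilon$. For general parameters, replace each $f_i(\theta)$ by $\mu s^2f_i(\theta/s)$ with $s=\epsilon G/(3\mu)$. This multiplies errors by $\epsilon^2G^2/(9\mu)$.

The proof builds a polygonal path, realizes its velocities as reweighted gradients, and shows that FedIPW follows it. Auxiliary symbols are local to this appendix.

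### B.1 An amplifying path

**Lemma B.2.** For every $P\ge1$ there exist

- vectors $\xi_0,\dots,\xi_n$, where $\xi_0=e_0$ is a coordinate vector;
- levels $1=P_0\le\dots\le P_n$ with $P_n\in[P/2,P]$, and slacks $\zeta_k\in(0,1)$;
- a polygonal path $u:[0,T]\to\mathbb R^{J+1}$ with $T\le1$ and $u(0)=e_0$, whose velocity on segment $k\ge1$ is $-\xi_k$.

Segment $0$ is the single point $u(0)$. At every point $u$ of segment $k$, and for all $l$,

$$
\Big(\frac ab+3\zeta_k\Big)P_k\le\langle\xi_k,u\rangle\le P_k,\qquad
\langle\xi_l,u\rangle\le(1+2\zeta_k)\min(P_k,P_l). \tag{9}
$$

Moreover, with $w_k=(P_k/P_n)^{1/5}$,

$$
\|\xi_k\|^2\le C\zeta_k^{-3}P_k^{1+1/\epsilon},\qquad
Z:=\sum_kw_k\zeta_k^{-4}\le C(a\epsilon)^{-19}. \tag{10}
$$

*Proof.* **Step 1: Parameters.** For an integer $J\ge1$ and $1\le j\le J$, set

$$
M_j=\Big\lceil\frac{20}a(J-j+1)^{2/3}\Big\rceil,\qquad d_j=\frac1{M_j},\qquad b_j=b\,\frac{1+d_j}{1-4d_j}.
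$$

The $d_j$ are nondecreasing, $d_j\le a/20$, $\sum_jd_j^2\le1/100$, and $b_j\le b+13d_j\le2$. Starting from $H_0=W_0=\beta_0=1$, define

$$
H_j=(1+\epsilon d_j)H_{j-1},\qquad \beta_j=\sqrt{b_jd_jW_{j-1}},\qquad W_j=W_{j-1}+\beta_j^2,
$$

$$
U_j=\frac{2\epsilon d_jH_{j-1}}{\beta_j},\qquad \tau_j=\frac{\epsilon d_jH_{j-1}}{W_{j-1}} .
$$

As a function of $J$, the number $H_{J-1}=\prod_{i=2}^J(1+\epsilon/\lceil20i^{2/3}/a\rceil)$ starts at $1$ and tends to infinity. It grows by a factor less than $2$ at each step, so we may fix $J$ with $H_{J-1}\in[P/2,P]$.

**Step 2: The path.** The path has phases $j=1,\dots,J$, and phase $j$ has segments $m=1,\dots,M_j$. We number all segments consecutively. For segment $k=(j,m)$, set

$$
\xi_k=\sum_{i<j}\beta_ie_i-\omega_{j,m}e_j,\qquad
\omega_{j,m}=\frac{(1+d_j)U_j}{2md_j\tau_j},\qquad P_k=H_{j-1},\qquad\zeta_k=\epsilon d_j .
$$

We count segment $0$ as part of phase $1$, with $\omega=0$ and duration $0$.

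Segment $(j,m)$ lasts for time $2md_j^2\tau_j/(1+d_j)$. Thus phase $j$ lasts for time $\tau_j$, and on segment $(j,m)$ the coordinate $u_j$ rises from $(m-1)d_jU_j$ to $md_jU_j$. Since $U_j^2/\tau_j=4\epsilon H_{j-1}/b_j$, on this segment

$$
0\le\omega_{j,m}u_j\le\frac{(1+d_j)U_j^2}{2\tau_j}=\frac{2\epsilon}b(1-4d_j)H_{j-1}. \tag{11}
$$

**Step 3: All coordinates remain nonnegative.** Put $s_j=\epsilon H_j/W_j$. From $b_j(1-d_j)\ge b$ we obtain

$$
s_j=s_{j-1}\frac{1+\epsilon d_j}{1+b_jd_j}\le(1-d_j)s_{j-1}=s_{j-1}-\tau_j .
$$

The time remaining after phase $j$ is therefore at most $s_j$. In particular $T\le s_0=\epsilon$, so $u_0\ge0$.

For $j\ge1$, coordinate $j$ is zero before phase $j$, rises to $U_j$, and then falls at rate $\beta_j$. It stays nonnegative because $U_j/\beta_j=2s_{j-1}/b_j\ge s_j$.

**Step 4: Proof of (9).** Let $I_j=\sum_{i\le j}\beta_iu_i$. After phase $j$, this quantity falls at rate $W_j$. By induction, it equals $H_j$ at the end of phase $j$, since

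$$
H_{j-1}-\tau_jW_{j-1}+\beta_jU_j=(1-\epsilon d_j+2\epsilon d_j)H_{j-1}=H_j .
$$

During phase $j$ we thus have $(1-\epsilon d_j)H_{j-1}\le I_{j-1}\le H_{j-1}$. On segment $k=(j,m)$, (11) gives

$$
1\ge\frac{\langle\xi_k,u\rangle}{P_k}\ge1-\epsilon d_j-\frac{2\epsilon}b+\frac{8\epsilon d_j}{b}\ge\frac ab+3\zeta_k .
$$

Now let segment $l$ belong to phase $j'$. Nonnegativity gives $\langle\xi_l,u\rangle\le I_{j'-1}$. If $j'\le j$, then $I_{j'-1}\le H_{j'-1}=P_l\le P_k$. If $j'>j$, then $P_l\ge P_k$ and

$$
I_{j'-1}=I_j\le H_{j-1}+\beta_jU_j=(1+2\zeta_k)P_k .
$$

This proves (9).

**Step 5: Proof of (10).** We have $\omega_{j,m}^2\le(1+d_j)^2W_{j-1}/(b_jd_j^3)\le W_{j-1}/d_j^3$, so $\|\xi_k\|^2\le2W_{j-1}\zeta_k^{-3}$. With sums over $1\le i\le j$,

$$
\ln W_j\le b\sum d_i+13\sum d_i^2,\qquad \frac b\epsilon\ln H_j\ge b\sum d_i-2\sum d_i^2 .
$$

Hence $W_j\le2H_j^{1+1/\epsilon}$, which gives the first bound.

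For the second, write $i=J-j+1$, so that $M_j\le21i^{2/3}/a$. For a segment $k$ in phase $j$,

$$
\ln\frac{P_n}{P_k}\ge\frac{\epsilon}{2}(i-1)d_j\ge\frac{a\epsilon\,i^{1/3}}{42}-1 .
$$

Using $e^{-x}\le14!\,x^{-14}$, we get $w_k\le C(a\epsilon)^{-14}i^{-14/3}$. The phase has at most $M_j+1$ segments, each with $\zeta_k^{-4}=(M_j/\epsilon)^4$. Therefore

$$
Z\le C(a\epsilon)^{-19}\sum_{i\ge1}i^{10/3-14/3}\le C(a\epsilon)^{-19}.\qquad∎
$$

### B.2 Convex losses that realize the path

We will use $Z\ge1$, $\sum_kw_k\le Z$, and $w_k\le Z\zeta_k$. Set

$$
\Gamma=\sum_k\|\xi_k\|,\qquad\lambda_k=\frac{w_k^2}{8Z^2},\qquad\delta=\frac{a^2P_n}{96Z\Gamma}.
$$

The parameter is $\theta=(x,v)\in\mathbb R^{J+1}\times\mathbb R^{n+1}$. Write $y_k=v_k/(\delta w_k)$, and define

$$
\psi_k(\theta)=P_k\int_0^{y_k}\min(s/\lambda_k,1)\,ds,\qquad
\varphi_k(\theta)=\frac{2}{\zeta_kP_k}\max(S_k(\theta),0)^2,
$$

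where

$$
S_k(\theta)=\langle\xi_k,x\rangle-aP_ky_k-b\sum_{l\ne k}\min(P_k,P_l)\,y_l .
$$

The functions $\psi_k$ and $\varphi_k$ are convex, smooth, nonnegative, and zero at the origin. Consider the reweighted sums

$$
\Xi_k=a\psi_k+b\sum_{l\ne k}\psi_l+\sum_l\varphi_l .
$$

**Lemma B.3.** Let $x=su$, where $u$ lies on segment $k$ and $s\in[1/2,1]$. Define $v^{(k)}(x)$ by setting $y_l=\lambda_l\min(1,P_k/P_l)$ for $l\ne k$ and choosing $y_k$ so that $S_k=\zeta_kP_k/4$. Then $1/4\le y_k\le1/a$, and

$$
\nabla\Xi_k\big(x,v^{(k)}(x)\big)=(\xi_k,0).
$$

*Proof.* Since $\min(P_l/P_k,P_k/P_l)\le w_k/w_l$,

$$
b\sum_{l\ne k}\min(P_k,P_l)y_l\le2P_k\sum_l\lambda_l\frac{w_k}{w_l}\le\frac{P_kw_k}{4Z}\le\frac{\zeta_kP_k}4 .
$$

By (9), it follows that $s(a/b+2\zeta_k)P_k\le aP_ky_k\le P_k$. Hence $y_k\le1/a$ and $by_k\ge s(1+2\zeta_k)$. In particular, $y_k\ge1/4>\lambda_k$.

For $l\ne k$, (9) also gives

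$$
S_l\le\big(s(1+2\zeta_k)-by_k\big)\min(P_k,P_l)\le0 .
$$

Thus $\nabla\varphi_l=0$ for $l\ne k$, while $\nabla\varphi_k=\nabla S_k$. Finally, $\partial\psi_k/\partial y_k=P_k$ and $\partial\psi_l/\partial y_l=\min(P_k,P_l)$ for $l\neq k$. With weights $a$ and $b$, these cancel the $y$-derivatives of $S_k$. ∎

**Smoothness.** Let $L_{\rm tot}$ be the sum of the smoothness constants of the $2n+3$ *components* $\frac12\|\theta\|^2$, $\psi_k$, and $\varphi_k$. The constant of $\psi_k$ is

$$
\frac{P_k}{\lambda_k\delta^2w_k^2}=\frac{8Z^2P_nw_k}{\delta^2}.
$$

Using $\min(P_k,P_l)^2\le P_kP_nw_k^2w_l^3$ and (10), the constant of $\varphi_k$ is at most

$$
\frac4{\zeta_kP_k}\Big(\|\xi_k\|^2+4\sum_l\frac{\min(P_k,P_l)^2}{\delta^2w_l^2}\Big)
\le Cw_k\zeta_k^{-4}\Big(P_n^{1/\epsilon}+\frac{ZP_n}{\delta^2}\Big).
$$

Inequality (10) also gives $\Gamma\le CZP_n^{(1+1/\epsilon)/2}$, and hence $P_n/\delta^2\le Ca^{-4}Z^4P_n^{1/\epsilon}$. Summing over components, $L_{\rm tot}\le Ca^{-4}Z^7P_n^{1/\epsilon}$. There is therefore a universal $C_1\ge1$ such that

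$$
\max\Big\{6L_{\rm tot},\ \frac{16\Gamma^2}{aP_n}\Big\}\le C_1(a\epsilon)^{-137}P^{1/\epsilon}. \tag{12}
$$

### B.3 Proof of Theorem B.1

Choose

$$
P=\big((a\epsilon)^{137}\kappa/C_1\big)^\epsilon\ge c\,a^{137}\kappa^\epsilon,
$$

where the inequality uses $\epsilon^\epsilon\ge e^{-1/e}$. Suppose first that $P\ge1$, and use the construction above. The right side of (12) is then $\kappa=L$.

**Step 1: Clients.** A component with smoothness constant $L'$ receives $N'=\lceil(2n+3)L'/L_{\rm tot}\rceil$ clients. The total number $N_1$ of these clients is at most $2(2n+3)$. Let $N=3N_1$, and give each of these clients its component multiplied by $N/N'$. Each resulting loss is convex and $6L_{\rm tot}$-smooth, hence $L$-smooth.

Add $N_1$ clients with loss $Gx_0$ and $N_1$ with loss $-Gx_0$. Then

$$
F=\tfrac12\|\theta\|^2+\sum_k\psi_k+\sum_k\varphi_k .
$$

This objective is $1$-strongly convex, with $\theta^\star=0$ and $F^\star=0$. Only the linear clients have nonzero gradients at $0$, so Assumption 3.2 holds.

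**Step 2: A reference curve and its weights.** Let $t_*=\ln(1+T)\le\ln2$. For $t\in[0,t_*]$, put $X(t)=e^{-t}u(e^t-1)$ and let $k(t)$ be the current segment, with $k(t_*)=n$. For $t<0$, put $X(t)=e_0$ and $k(t)=0$. Define

$$
v(t)=v^{(k(t))}(X(t)),\qquad\Theta(t)=(X(t),v(t)).
$$

At time $t$, give weight $a$ to the clients holding $\psi_{k(t)}$ and weight $b$ to those holding any other $\psi_l$. If $t<0$, also give weights $a$ and $b$ to the clients holding $Gx_0$ and $-Gx_0$, respectively. All other weights are $1$. Since $G=3/\epsilon$, the weighted objective is

$$
F^t=\tfrac12\|\theta\|^2+\Xi_{k(t)}-2x_0\mathbf 1\{t<0\}.
$$

Let $\xi(t)=\xi_{k(t)}$ for $t\ge0$ and $\xi(t)=-e_0$ for $t<0$. By Lemma B.3 and the definition of $X$,

$$
\nabla F^t(\Theta(t))=\Theta(t)+(\xi(t),0),\qquad \dot X(t)=-X(t)-\xi(t)\ \text{ a.e.} \tag{13}
$$

We next bound total variations. While $k(t)<l$, the coordinate $y_l(t)$ is nondecreasing and lies in $[0,\lambda_l]$. While $k(t)=l$, it lies in $[1/4,1/a]$ and is nonincreasing, because $\langle\xi_l,X(t)\rangle$ is nonincreasing. Afterwards it equals $\lambda_l$. Its total variation is thus at most $2/a$, and

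$$
\mathrm{TV}(v)\le\frac{2\delta Z}a,\qquad\sup_t\|v(t)\|\le\frac{\delta Z}a,\qquad\mathrm{TV}(\xi)\le2\Gamma. \tag{14}
$$

**Step 3: Gradient descent follows the curve.** Set $t_R=t_*$ and $t_r=t_{r+1}+\ln(1-\eta_r)$. Round $r$ uses the weights of time $t_r$, realized by $p_{i,r}=\rho_{i,r}/2$. Define

$$
\theta_0^\circ=0,\qquad\theta^\circ_{r+1}=\theta_r^\circ-\eta_r\nabla F^{t_r}(\theta_r^\circ).
$$

Each $F^t$ is $1$-strongly convex and $2L$-smooth, so this update map is $(1-\eta_r)$-Lipschitz. Integrating (13) gives

$$
X(t_{r+1})=(1-\eta_r)X(t_r)-\int_{t_r}^{t_{r+1}}e^{t-t_{r+1}}\xi(t)\,dt,
$$

and the kernel in the integral has mass $\eta_r$. Let $D_r=\|\theta_r^\circ-\Theta(t_r)\|$, and let $\mathrm{TV}_r$ denote variation on $[t_r,t_{r+1}]$. Then

$$
D_{r+1}\le(1-\eta_r)D_r+\eta_r\mathrm{TV}_r(\xi)+\mathrm{TV}_r(v)+\eta_r\|v(t_r)\| .
$$

Take $\bar t\ge1$, so that $t_0<0$. Unroll using $\eta_r\le1/(4L)$ and $\sum_r\eta_r\prod_{j>r}(1-\eta_j)\le1$. By (14), (12), and the definition of $\delta$,

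$$
D_R\le e^{-\bar t}\|\Theta(-1)\|+\frac\Gamma{2L}+\frac{3\delta Z}a
\le e^{-\bar t}\|\Theta(-1)\|+\frac{aP_n}{16\Gamma}. \tag{15}
$$

**Step 4: FedIPW follows gradient descent.** Replicating every client equally often makes $N$ as large as we wish, without changing $F$ or $F^t$. In this step, $C'$ and $C''$ depend only on the instance before replication.

Since $\|\nabla F^t(0)\|\le3$, contraction gives $\|\theta_r^\circ\|\le3$. Hence $Q_r\le C'(1+\|\theta_r-\theta_r^\circ\|^2)$. Put $\Delta_r=E\|\theta_r-\theta_r^\circ\|^2$. Contraction, convexity of the square, and Lemma A.2 give

$$
\begin{aligned}
\Delta_{r+1}&\le(1-\eta_r)\Delta_r+\eta_rE\|\bar g_r-\nabla F^{t_r}(\theta_r)\|^2+\eta_r^2E\|\hat g_r-\bar g_r\|^2\\
&\le(1-\eta_r)\Delta_r+\eta_r\omega(1+\Delta_r),
\end{aligned}
$$

where $\omega=C''(1/N+\bar\eta^2)$. For $K=1$ the middle term of the first line is zero, so no condition involving $\bar\eta$ is needed. If $\omega\le1/2$, induction gives $\Delta_r\le2\omega$ for all $r$.

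In view of (15), we can choose $N$ and $\bar t$ large and $\bar\eta$ small so that

$$
E\|\theta_R-\Theta(t_*)\|\le\frac{3aP_n}{32\Gamma}.
$$

**Step 5: The final error.** At $\Theta(t_*)$, Lemma B.3 gives $\|\nabla\Xi_n\|\le\Gamma$ and $\Xi_n\ge a\psi_n\ge aP_n/8$. The function $\Xi_n$ is convex and $\Xi_n\le2F$. Therefore

$$
2EF(\theta_R)\ge E\,\Xi_n(\theta_R)\ge\frac{aP_n}8-\frac{3aP_n}{32}=\frac{aP_n}{32}.
$$

Thus $EF(\theta_R)\ge aP/128\ge ca^{138}\kappa^\epsilon$.

It remains to treat $P<1$. Here we use Morishita's example: losses $\frac12\theta^2+G\theta$ and $\frac12\theta^2-G\theta$, with weights $a$ and $b$. The weighted objective is $\frac12\theta^2-3\theta$, so $|\theta_R^\circ-3|\le3e^{-\bar t}$. Step 4 applies unchanged and gives $EF(\theta_R)\ge1>P\ge ca^{138}\kappa^\epsilon$. ∎

## Appendix C. Exact Floor Constants

Both lower bounds below use $\sigma=0$ and weights $\rho_i$ that are constant in time, realized by $\hat p_i=1/2$ and $p_i=\rho_i/2$. Let $F_\rho=\frac1N\sum_i\rho_if_i$, and let $\theta(t)$ be its gradient flow from $0$.

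Fix $t>0$. Let $\Delta_r$ be the mean squared distance between FedIPW and gradient descent on $F_\rho$, both started at $0$ with step size $\eta$. For $r\le\lceil t/\eta\rceil$, Lemma A.2 gives $\Delta_{r+1}\le(1+O(\eta))\Delta_r+O(\eta^2)$, so $\Delta_r=O(\eta)$.

Gradient descent is the Euler scheme for the flow. As $\eta\to0$ with $R=\lceil t/\eta\rceil$, we therefore have $\theta_R\to\theta(t)$ and $\bar\theta_R\to\frac2t\int_{t/2}^t\theta(s)\,ds$ in mean square. In our one-dimensional examples the flow is monotone. Letting $t\to\infty$ shows that $\lim_{t\to\infty}h(\theta(t))$ is a lower bound on the floor of either output.

### C.1 The averaged iterate

**Upper bound.** Each $\nabla f_i$ is monotone, so

$$
\begin{aligned}
\langle\nabla F_r(\theta),\theta\rangle
&\ge a\langle\nabla F(\theta),\theta\rangle-\epsilon G\|\theta\|\\
&\ge ah(\theta)+\frac{a\mu}2\|\theta\|^2-\epsilon G\|\theta\|
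\ \ge\ ah(\theta)-\frac{\epsilon^2G^2}{2a\mu}.
\end{aligned}
$$

Fix an instance and take $\eta$ small. By (6), $E\|\theta_r\|^2$ and $EQ_r$ are bounded uniformly in $r$, $\eta$, and the selection process. Lemma A.2 then gives

$$
\tfrac12E\|\theta_{r+1}\|^2\le\tfrac12E\|\theta_r\|^2-\eta ah_r+\frac{\eta\epsilon^2G^2}{2a\mu}+O(\eta^2).
$$

Sum over $\lfloor R/2\rfloor<r\le R$, appending one extra round for the analysis. Jensen's inequality yields

$$
Eh(\bar\theta_R)\le\frac{\epsilon^2G^2}{2a^2\mu}+O\Big(\eta+\frac1{\eta R}\Big).
$$

**Lower bound.** If $\kappa\ge2$, take $f_1=\mu\theta^2+G\theta$ and $f_2=-G\theta$, with weights $a$ and $b$. Then $F=\mu\theta^2/2$ and $F_\rho=a\mu\theta^2/2-\epsilon G\theta$. The flow converges to $\epsilon G/(a\mu)$, where $h=\epsilon^2G^2/(2a^2\mu)$. This completes the proof of Theorem 4.1. ∎

### C.2 Proof of Proposition 4.4

**Upper bound.** Let $\eta\le1/(4L)$ and $S_r=\frac1N\sum_i\|\nabla f_i(\theta_r)\|^2$. Since $\|\nabla F_r(\theta_r)-\nabla F(\theta_r)\|\le\epsilon\sqrt{S_r}$, Lemma A.2 gives

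$$
\|\bar g_r-\nabla F(\theta_r)\|^2\le\epsilon^2S_r+\frac{21L\eta}{\gamma}Q_r .
$$

Smoothness implies

$$
E_rh(\theta_{r+1})\le h(\theta_r)-\frac\eta2\|\nabla F(\theta_r)\|^2+\frac\eta2\|\bar g_r-\nabla F(\theta_r)\|^2+\frac{L\eta^2}2E_r\|\hat g_r-\bar g_r\|^2 .
$$

Put $\omega=L\eta\big(21/\gamma+32/(Np_{\min})\big)$ and $\mu'=\mu-(\epsilon^2+\omega)LB^2$. Apply $\|\nabla F\|^2\ge2\mu h$ and Assumption 3.3, and unroll. Whenever $\mu'>0$,

$$
h_R\le(1-\eta\mu')^Rh_0+\frac{(\epsilon^2+\omega)G^2+\omega\sigma^2/K}{2\mu'} .
$$

Letting $\eta\to0$ and $\eta R\to\infty$ proves the upper bound.

**Lower bound.** The floor is nondecreasing in $\epsilon$, so by approximation from below it suffices to treat rational $\epsilon$.

Give a fraction $b/2$ of the clients the coefficient $s_i=\sqrt{a/b}$ and weight $a$. Give the remaining fraction $a/2$ the coefficient $s_i=-\sqrt{b/a}$ and weight $b$. The $s_i$ have mean $0$ and mean square $1$, and $|s_i|\le\sqrt3$. In one dimension, define the losses by

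$$
f_i'(\theta)=\mu\theta+s_iq(\theta),\qquad q(\theta)=\sqrt{G^2+(\kappa B^2-1)\mu^2\theta^2}.
$$

Then $h=\mu\theta^2/2$, and Assumption 3.3 holds with equality. Because $\kappa\ge9B^2$, we have $|f_i''|\le\mu(1+\sqrt{3\kappa}\,B)\le L$.

The flow is $\dot\theta=-ab\mu\theta+\epsilon\sqrt{ab}\,q(\theta)$. For $\theta\ge0$, its velocity is positive exactly when

$$
(1-\epsilon^2\kappa B^2)\mu^2\theta^2<\epsilon^2G^2 .
$$

If $\epsilon^2\kappa B^2<1$, the flow converges to the point where $h=\epsilon^2G^2/(2\mu(1-\epsilon^2\kappa B^2))$. Otherwise it diverges, and the floor is infinite. ∎
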